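# Sample Size Limits for Multivariate Autoregression with Interconnected Communities: A Risk Plateau and a Quadratic Threshold under Random Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate autoregressive regression model with uniform-block dependence (MAUD) describes $R$ features in $G$ communities by $G(G+1)/2$ dependence parameters. Its estimation theory keeps the dimensions fixed and requires a sample size $n>G(G+1)/2$. Since the covariance matrix can be estimated when $n\gg G$, however large $R$ is, one might expect the same of the dependence parameters. We show that this fails for random indefinite autoregressive operators. We assume known communities, unit error variances and at most $n/2$ covariates, and draw the community-level dependence matrix from the Gaussian orthogonal ensemble with a fixed strength $\tau$. For $G\ll n\ll G^2$, the smallest average squared error converges to an explicit constant. This constant is positive exactly when $\tau>1/2$, and it is unchanged if all within-community parameters are revealed without noise. For $\tau>1/2$ and communities of comparable sizes, consistent estimation is possible if and only if $n/(G^2+R)\to\infty$, and a ridge estimator attains this threshold. In this setting the quadratic requirement cannot be lowered, and participants must also outnumber features.

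## 1 Introduction

Block structure greatly reduces the number of parameters in a large covariance matrix. Yang et al. (2024b) brought this reduction to regression with multivariate outcomes. In their model, the MAUD, the precision matrix is $(I_R-\Upsilon)^2$, and the entries of $\Upsilon$ measure dependence within and between $G$ communities. They assume $n>G(G+1)/2$ and develop likelihood inference for these entries with all dimensions fixed. We ask how far the sample size can be reduced when the dimensions grow.

Related work falls into two groups. The first concerns the covariance matrix. Uniform-block matrices reduce to $G\times G$ matrices and can be estimated in closed form (Archakov and Hansen, 2024; Yang et al., 2024a), so $n\gg G$ observations suffice for them. The second concerns the recovery of a symmetric matrix from its square or its eigenvectors. Here a known diagonal has been used to recover the eigenvalues or their signs (Pasdeloup et al., 2016; Segarra et al., 2017). The closest work is that of Han et al. (2026), who study symmetric autoregressions with zero diagonal. They give conditions for recovery as $n\to\infty$, and remark that the diagonal constraint alone typically needs very large samples. We know of no earlier lower bound or sample size threshold for this sign problem.

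The sign problem arises in the MAUD because $I_R-\Upsilon$ may be indefinite. It is indefinite in the first simulation of Yang et al. (2024b), where $\gamma_{11}=0.4$ in a community of size $30$. With unit error variances, it must also be indefinite whenever the features are standardized and correlated. Indeed, its eigenvalues average to one, so positive definiteness and $\Upsilon\neq0$ would give $\operatorname{tr}(I_R-\Upsilon)^{-2}>R$.

Crowded eigenvalues are a familiar source of quadratic sample sizes, and the usual lower bound rotates pairs of neighboring eigenvectors (see, for example, Bi et al., 2026, Appendix C.3). That argument does not suffice here. A rotation changes the diagonal, about which the MAUD supplies separate information. If the diagonal is known, the rotation is in general detected with certainty.

We make three contributions, all for unit error variances and a Gaussian orthogonal ensemble (GOE) of dependence matrices with fixed strength $\tau$. Firstly, we find the exact limit of the optimal average risk for $G\ll n\ll G^2$. The main step shows that the noiseless diagonal carries only $O(G)$ nats about the relevant rotations. Secondly, for $\tau>1/2$, we prove that consistency requires $n\gg G^2$ and, if the communities have comparable sizes, $n\gg R$. Thirdly, we construct an estimator that is consistent when $n\gg G^2+R$, so the threshold has no logarithmic gap.

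Section 2 presents the model, the estimators and the theorems, and Section 3 discusses their scope. Definitions, technical conditions, properties of random matrices and proofs follow in the Supplementary Material.

## 2 Methodology

### 2.1 The MAUD at the community level

Let the communities have sizes $L_g\ge2$, with $R=L_1+\cdots+L_G$. We observe independent outcomes
$$\mathbf y_i\sim N(\mathfrak B\mathbf x_i,\Sigma),\qquad \Sigma=(I_R-\Upsilon)^{-2},\qquad i=1,\dots,n,$$
where $\mathbf x_i\in\mathbb R^p$. The matrix $\Upsilon$ has zero diagonal. Its entry for two distinct features in communities $g$ and $g'$ is $\gamma_{gg'}=\rho_{gg'}/\{(L_g-1)(L_{g'}-1)\}^{1/2}$.

In the basis of normalized community indicators, $I_R-\Upsilon$ acts on their span as the symmetric $G\times G$ matrix $K$ with entries
$$K_{gg}=1-\rho_{gg},\qquad K_{gg'}=-\Big\{\frac{L_gL_{g'}}{(L_g-1)(L_{g'}-1)}\Big\}^{1/2}\rho_{gg'}\quad(g\ne g').$$
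Thus squared errors in $K$ and in $(\rho_{gg'})$ agree within a factor of four. Write $d=(K_{11},\dots,K_{GG})^\top$. On contrasts within community $g$, $I_R-\Upsilon$ acts as the scalar $a_g=1+(1-d_g)/(L_g-1)$.

After orthogonal transformations, the least-squares residuals therefore yield, with $m=n-p$, the independent variables
$$z_1,\dots,z_m\sim N(0,K^{-2}),\qquad t_g\sim a_g^{-2}\chi^2_{m(L_g-1)},\quad g=1,\dots,G. \tag{1}$$
If $\mathfrak B$ is known, then (1) with $m=n$ is a sufficient statistic.

### 2.2 Modeling dependence by a random matrix

Some values of $K$ are not identifiable. For example, if $G=2$ and $K_{22}=-K_{11}$, the sign of $K_{12}$ does not affect $\Sigma$. To keep such exceptional points from driving the lower bounds, we average over
$$K=I_G-\tau W. \tag{2}$$
Here $W$ is a GOE matrix: it is symmetric, with independent centered normal entries of variance $1/G$ above the diagonal and $2/G$ on it. The eigenvalues of $K$ have the limiting density
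$$f(x)=(2\pi\tau^2)^{-1}\{4\tau^2-(x-1)^2\}_+^{1/2}.$$
Put $\xi=(2\tau-1)_+$ and $B=2\tau+2$. If $\tau>1/2$, eigenvalues of both signs occur with absolute values in $(0,\xi)$.

The optimal risk is
$$\mathrm{MSE}=\inf_{\widehat K}\,\sup_{\mathfrak B}\;G^{-1}E\|\widehat K-K\|_F^2,$$
where the expectation covers both $K$ and the data. Let $\mathrm{MSE}^\circ\le\mathrm{MSE}$ be the optimal risk when $\mathfrak B$ and all $\rho_{gg}$ are also known. Estimators may depend on $\tau$.

### 2.3 Estimating the dependence parameters

Let $S=m^{-1}\sum_i z_iz_i^\top$. The first estimator averages over the two possible signs of each eigenvalue:
$$\widetilde K=\psi(S^{-1/2}),\qquad \psi(x)=\begin{cases}x\,\dfrac{f(x)-f(-x)}{f(x)+f(-x)},&0\le x<\xi,\\[2mm] \min(x,B),&x\ge\xi.\end{cases}$$

The second estimator solves for the eigenvalues from the diagonal, as in the spectral template method of Segarra et al. (2017). Let $\widehat U$ be an orthogonal matrix of eigenvectors of $S$, and let $H=\widehat U\odot\widehat U$ be its entrywise square. Set
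$$\widehat a_g=\{m(L_g-1)/t_g\}^{1/2},\qquad \widehat d_g=1-(L_g-1)(\widehat a_g-1),$$
and, for $0<\kappa<1$,
$$\widehat b=(H^\top H+\kappa G^{-1}I)^{-1}H^\top\widehat d .$$
Let $\widehat K_\kappa$ have eigenvectors $\widehat U$ and eigenvalues $\widehat b$, truncated to $[-B,B]$.

### 2.4 Limits of estimation

All limits are taken as $G\to\infty$. Conditions 1 and 2 (Supplement B) specify the model above with $p\le n/2$ and fixed $\tau$. Condition 3 requires $\min_gL_g\ge c_0R/G$. Define
$$\Delta(\tau)=\int_0^{\xi}\frac{4x^2f(x)f(-x)}{f(x)+f(-x)}\,dx .$$

**Theorem 1 (Risk plateau).** *Suppose Conditions 1 and 2 hold.*

1. *If $n/G^2\to0$, then $\liminf\mathrm{MSE}^\circ\ge\Delta(\tau)$.*
2. *If $n/G\to\infty$, then $G^{-1}E\|\widetilde K-K\|_F^2\to\Delta(\tau)$.*

*Hence $\mathrm{MSE}$ and $\mathrm{MSE}^\circ$ both converge to $\Delta(\tau)$ when $G\ll n\ll G^2$.*

The constant is positive exactly when $\tau>1/2$. Rescaling the integral shows that $\Delta(\tau)/\tau^2\to1$ as $\tau\to\infty$, and $\tau^2$ is the limiting risk of the constant estimator $I_G$.

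**Theorem 2 (Necessary sample sizes).** *Suppose Conditions 1 and 2 hold and $\tau>1/2$.*

1. *If $n=O(G^2)$, then $\liminf\mathrm{MSE}^\circ>0$.*
2. *If $n=O(R)$ and Condition 3 holds, then $\liminf\mathrm{MSE}>0$. This remains true if $\mathfrak B$ and $K^2$ are known.*

**Theorem 3 (Sufficient sample size).** *Suppose Conditions 1 and 2 hold and $n/(G^2+R)\to\infty$. For each fixed $\kappa\in(0,1)$,*
$$\limsup G^{-1}E\|\widehat K_\kappa-K\|_F^2\le C\kappa^{1/8},$$
*where $C$ depends only on $\tau$. Thus the risk vanishes if $\kappa\to0$ slowly enough. If $d$ is used in place of $\widehat d$, then $n/G^2\to\infty$ suffices.*

Applying Theorem 2 along subsequences gives the threshold.

**Corollary 1 (Consistency threshold).** *Under Conditions 1–3 with $\tau>1/2$,*
$$\mathrm{MSE}\to0\iff \frac n{G^2+R}\to\infty,\qquad\quad \mathrm{MSE}^\circ\to0\iff\frac n{G^2}\to\infty .$$

## 3 Discussion

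Under (2) with $\tau>1/2$, estimating the covariance matrix and estimating the dependence parameters need very different sample sizes. When $n\gg G$, the statistics $S$ and $\widehat a_g$ estimate $\Sigma$ consistently in relative operator norm, which gives consistent standard errors for the regression coefficients. The dependence parameters gain nothing further, to first order, while $n=o(G^2)$. These findings do not conflict with fixed-dimensional theory, but they limit its extension to many or large communities.

The two terms in the threshold have different sources. The term $G^2$ is the cost of separating eigenvectors whose eigenvalues are nearly opposite. The term $R$ is the cost of assigning their signs. Flipping a pair of signs moves $d$ by about $G^{-1/2}$ in norm, whereas within-community contrasts measure each $d_g$ with error about $(L_g/n)^{1/2}$. Larger communities therefore make the signs harder to recover.

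Our results are asymptotic and concern the dense ensemble (2). They do not cover sparse dependence, growing $\tau$, or the ensemble conditioned on $\rho_{gg}=0$ for all $g$. We have not determined the limiting risk when $n$ is proportional to $G^2$.

---

# Supplementary Material

## A DEFINITIONS

We write $\operatorname{diag}(A)$ for the vector of diagonal entries of $A$, and $\operatorname{Diag}(x)$ for the diagonal matrix with diagonal $x$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Relative entropy, mutual information and differential entropy are $\mathrm{KL}$, $\mathrm{MI}$ and $\mathsf h$.

Constants $c,C>0$ may depend on $\tau$ and on constants in the hypotheses. Subscripts indicate further dependence. We take $G$ large in terms of all fixed quantities, and "whp" means with probability tending to one.

Let $\mathcal N(J)$ count the eigenvalues of $K$ in $J$. A *$w$-bin* is an interval $J=[x,x+w/G)\subset(0,\xi)$. It is *typical* if
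$$|\mathcal N(J)-wf(x)|\le w^{5/6}\quad\text{and}\quad|\mathcal N(-J)-wf(-x)|\le w^{5/6}.$$

## B TECHNICAL CONDITIONS

**Condition 1.** The communities are known, $L_g\ge2$, the error variances equal one, and the design is nonrandom with rank $p\le n/2$.

**Condition 2.** The matrix $K$ follows (2), with $\tau>0$ fixed.

**Condition 3.** For a fixed $c_0>0$, $\min_gL_g\ge c_0R/G$.

## C PROPERTIES OF RANDOM MATRICES

We use the following published results.

**(P1)** (Anderson et al., 2010, Chapter 2.) We can write $K=U\Lambda U^\top$, where $\Lambda=\operatorname{Diag}(\lambda)$, $U$ is Haar orthogonal and independent of $\lambda$, and $\lambda$ has density
$$\pi(\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|\,\exp\Big\{-\frac G{4\tau^2}\sum_i(\lambda_i-1)^2\Big\}$$
on $\mathbb R^G$. The empirical spectral law converges to $f$ in probability, $\|K\|\le B$ whp, and $E\|K\|^4=O(1)$. The density shows that the mean eigenvalue $\bar\lambda\sim N(1,2\tau^2/G^2)$ is independent of $\lambda^0=\lambda-(\bar\lambda-1)\mathbf 1$.

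**(P2)** (Aizenman et al., 2017, Theorems 1 and 2.) For every interval $J$,
$$E\mathcal N(J)\le CG|J|,\qquad E[\mathcal N(J)\{\mathcal N(J)-1\}]\le(CG|J|)^2 .$$

**(P3)** (Bourgade et al., 2022, Theorem 1.1 and Remark 1.3.) If $\operatorname{Re}z$ is in the support of $f$ and $0<\operatorname{Im}z\le c$, then
$$E\Big|\frac1G\sum_k\frac1{\lambda_k-z}-\int\frac{f(x)}{x-z}\,dx\Big|\le\frac C{G\operatorname{Im}z}.$$

**(P4)** (Meckes, 2019, Chapter 5.) If $k\ge3$ and $\phi$ is 1-Lipschitz on $SO(k)$ in Frobenius norm, then $\log Ee^{t(\phi-E\phi)}\le Ct^2/k$ under Haar measure.

**(P5)** (Carbery and Wright, 2001.) A nonzero, nonnegative polynomial $\phi$ of degree at most four in independent standard normal variables satisfies $P(\phi\le tE\phi)\le Ct^{1/4}$.

**Lemma 1 (Counts and gaps).**

(a) *For fixed $w\ge1$, each $w$-bin is typical with probability at least $1-Cw^{-1/6}$.*

(b) *For $0<\delta\le1$, the expected number of eigenvalues in $[-B,B]$ within $\delta/G$ of another eigenvalue is at most $C\delta G$.*

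(c) *If $\delta\to0$, only $o_P(G)$ indices $i$ have $|\lambda_i|\le B$ and $\big||\lambda_i|-|\lambda_j|\big|\le\delta/G$ for some $j\ne i$.*

*Proof.* (a) Let $\phi$ be $1_J$ convolved with the Poisson kernel of width $\sqrt w/G$. Integrating (P3) over $J$ gives $E|\sum_k\phi(\lambda_k)-G\int\phi f|\le C\sqrt w$. Also $\|\phi-1_J\|_1\le CG^{-1}\sqrt w\log(2+w)$. By (P2) and the uniform continuity of $f$, it follows that $E|\mathcal N(J)-wf(x)|\le Cw^{2/3}$. The same holds for $-J$. Now apply Markov's inequality.

(b) Every such pair lies in one of $O(G/\delta)$ fixed intervals of length $2\delta/G$. Apply (P2).

(c) By (b), it remains to count pairs with $|\lambda_i|\le B$ and $|\lambda_i+\lambda_j|\le\delta/G$. Fix $M\ge1$. When $|\bar\lambda-1|\le M/G$, these pairs belong to
$$\mathcal P=\{(i,j):|\lambda_i^0|\le B+1,\ |\lambda_i^0+\lambda_j^0|\le3M/G\}.$$
The event $|\bar\lambda-1|\le1/G$ is independent of $\mathcal P$ and has fixed positive probability. On it, $|\mathcal P|$ is bounded by a sum of $O(G)$ products $\mathcal N(J)\mathcal N(J')$ over fixed intervals of length $O(M/G)$. Hence (P2) and the Cauchy–Schwarz inequality give $E|\mathcal P|\le C_MG$. Given $\lambda^0$, each pair satisfies $|\lambda_i+\lambda_j|\le\delta/G$ with probability at most $C\delta$. Let $G\to\infty$ and then $M\to\infty$. ∎

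The next lemma is a discrete form of Kolmogorov's inequality for conjugate functions.

**Lemma 2 (Stieltjes transforms at separated points).** *Let $F(z)=\sum_{k=1}^G(\mu_k-z)^{-1}$ with real $\mu_k$. If points $x_i\in[-A,A]$ are at least $\eta\in(0,1]$ apart, then $\sum_i|F(x_i+\mathrm i\eta)|^{1/2}\le C_A\sqrt G/\eta$.*

*Proof.* In the upper half-plane $F/\mathrm i$ has positive real part. Thus $\phi=\operatorname{Re}(F/\mathrm i)^{1/2}$ is harmonic and lies between $|F/2|^{1/2}$ and $|F|^{1/2}$. Poisson's formula gives
$$\int\frac{\phi(x+\mathrm i\eta)}{\pi(1+x^2)}\,dx=\phi(\mathrm i+\mathrm i\eta)\le\sqrt G .$$
Harnack's inequality gives $\phi(x_i+\mathrm i\eta)\le3\phi(x+\mathrm i\eta)$ for $|x-x_i|<\eta/2$. Integrate over these disjoint intervals. ∎

**Lemma 3 (Products of Haar columns).** *There is an absolute constant $C_1$ with the following property. Fix an integer $r\ge32C_1$, let $N=\lceil C_1G/r^2\rceil$, and let $I_1^\pm,\dots,I_N^\pm$ be disjoint index sets of size $r$. Let $V$ be Haar orthogonal with columns $v_i$, and put $\omega_e=v_i\odot v_j\in\mathbf 1^\perp$ for $e=(i,j)$. Then, whp, there is a set $\mathcal S\subset\bigcup_bI_b^+\times I_b^-$ of size $G-1$ such that $(\omega_e)_{e\in\mathcal S}$ spans a parallelepiped of volume at least $(c/\sqrt G)^{G-1}$.*

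*Proof.* Constants in this proof are absolute. At most $2rN\le G/8$ columns are involved. We expose them one block $I_b^+\cup I_b^-$ at a time, selecting vectors $\omega_e$ as we go.

Before a given block, let $P$ project onto the orthogonal complement of the exposed columns, and let $k$ be its rank. Each $1-P_{gg}$ is bounded, at all stages, by one beta variable of mean at most $1/8$. An exponential tail bound and a union bound show that $\min_gP_{gg}\ge3/4$ at all stages, whp. In that case Schur's product theorem gives
$$P\odot P=\operatorname{Diag}(2P_{gg}-1)+(I-P)\odot(I-P)\succeq I/2 .$$
Let $Q$ project onto the orthogonal complement of $\mathbf 1$ and the vectors already selected, and suppose its rank is $q\ge1$. We now condition on the past.

*Lower moment bound.* Take a unit vector $x$ in the range of $Q$, and let $A=\operatorname{Diag}(x-s\mathbf 1)$, with $s$ chosen so that $\operatorname{tr}PA=0$. Then $x^\top\omega_e=v_i^\top Av_j$, and
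$$E(v_i^\top Av_j)^2=\frac{\|PAP\|_F^2}{(k-1)(k+2)}=\frac{(x-s\mathbf 1)^\top(P\odot P)(x-s\mathbf 1)}{(k-1)(k+2)}\ge\frac1{4G^2}.$$
Hence $E\|Q\omega_e\|^2\ge q/(4G^2)$.

*Upper moment bounds.* Given any of the other columns involved, a new column $v$ is uniform on the unit sphere of a subspace of dimension at least $G/2$. For $A\succeq0$, this gives
$$E\,v^\top Av\le2\operatorname{tr}A/G,\qquad E(v^\top Av)^2\le12(\operatorname{tr}A)^2/G^2 .$$
Applying the second bound twice yields $E\|Q\omega_e\|^4\le144q^2/G^4$. For $e\ne e'$, write $\omega_e=u\odot v$ and $\omega_{e'}=u'\odot v'$, where $v,v'$ differ from each other and from $u,u'$. Integrating over $v$ and $v'$ yields
$$E(\omega_e^\top Q\omega_{e'})^2\le\frac4{G^2}\sum_{g,h}Q_{gh}^2\,E(u_g^2u_h'^2)\le\frac{48q}{G^4}.$$

*Selection.* Let $\Gamma=\sum_eQ\omega_e\omega_e^\top Q$, summed over the $r^2$ pairs in the block. We have shown that
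$$E\operatorname{tr}\Gamma\ge\frac{r^2q}{4G^2},\qquad E(\operatorname{tr}\Gamma)^2\le\frac{144r^4q^2}{G^4},\qquad E\|\Gamma\|_F^2\le\frac{288r^4q^2}{G^4\min(r^2,q)}.$$
By the Paley–Zygmund and Markov inequalities, with probability at least $c_1>0$,
$$\operatorname{tr}\Gamma\ge\frac{r^2q}{8G^2},\qquad\|\Gamma\|_F\le\frac{Cr^2q}{G^2\sqrt{\min(r^2,q)}}.$$
Call this a success. Every orthogonal projection $\Pi$ of rank $j\le c_2\min(r^2,q)$ then has $\operatorname{tr}\Pi\Gamma\le\sqrt j\|\Gamma\|_F\le r^2q/(16G^2)$. So some $e$ in the block has $\|(I-\Pi)Q\omega_e\|^2\ge q/(16G^2)$. We can therefore select $\lfloor c_2\min(r^2,q)\rfloor+1$ vectors in turn, each at squared distance at least $q/(16G^2)$ from the span of its predecessors.

At most $G/(c_2r^2)+r^2$ successes bring $q$ to zero. Count a block as an automatic success if $q=0$ or the bound on $P_{gg}$ has failed. The number of successes then dominates a binomial $(N,c_1)$ variable, so $C_1=2/(c_1c_2)$ suffices whp. The squared volume is at least $(G-1)!/(16G^2)^{G-1}$. ∎

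Moment calculations suggest a quarter-circle law for the entrywise square of a Haar matrix (Oliveira and Novaes, 2018). We need only a bound near zero, which we prove by the distance method of Tao and Vu (2010).

**Lemma 4 (Squares of Haar columns).** *Let $V$ be Haar orthogonal, $H=V\odot V$ and $N_\kappa=\kappa(GH^\top H+\kappa I)^{-1}$. Then $\limsup\|EN_\kappa\|\le C\kappa^{1/8}$.*

*Proof.* We may assume $\epsilon=\kappa^{1/8}<1/2$. Put $k=\lceil\epsilon G\rceil$. Fix $j\le G-k+1$, and condition on the other $G-k$ columns of $V$ with indices in this range. Let $P$ project onto their orthogonal complement. Let $Q$ be an orthogonal projection of rank $k$ that annihilates the corresponding columns of $H$.

The $j$th column of $H$ has the law of $(\zeta\odot\zeta)/\|\zeta\|^2$ with $\zeta\sim N(0,P)$. Moreover,
$$E_\zeta\|Q(\zeta\odot\zeta)\|^2\ge2\operatorname{tr}\{Q(P\odot P)\}\ge2\epsilon^2k-2\sqrt k\,\|P\odot P-\epsilon^2I\|_F .$$
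A uniform projection of rank $k$ has $E(P_{gg}-\epsilon)^2=O(G^{-1})$ and $EP_{gh}^4=O(G^{-2})$ for $g\ne h$. The last norm is therefore $O_P(1)$, and the displayed expectation is at least $\epsilon^3G$ whp. Also $\|\zeta\|^2\le G$ whp. By (P5), with probability at least $1-C\epsilon-o(1)$, column $j$ of $H$ is at squared distance at least $\epsilon^7/G$ from the span of those other columns.

Let $\mathcal J$ be the set of such $j$. The diagonal entries of $(GH_{\mathcal J}^\top H_{\mathcal J})^{-1}$ are at most $\epsilon^{-7}$. By interlacing,
$$E\operatorname{tr}N_\kappa\le E(G-|\mathcal J|)+\kappa\epsilon^{-7}G\le\{C\epsilon+o(1)\}G .$$
Finally, $EN_\kappa$ commutes with all permutation matrices, so it is scalar on $\mathbf 1^\perp$. Since $H$ is doubly stochastic, $N_\kappa\mathbf 1=\kappa(G+\kappa)^{-1}\mathbf 1$. ∎

## D PROOFS

### D.1 The information in an exactly known diagonal

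Assume $\tau>1/2$. We reveal everything about $K$ except rotations among eigenvectors whose eigenvalues have nearly equal absolute values. A small share of these rotations is set aside to act as noise on the diagonal.

Fix a large integer $r$, and take $N$ from Lemma 3. Put $f_0=\min_{|x|\le3\xi/4}f(x)$. The interval
$$\mathcal I_r=[\xi/2,\ \xi/2+8C_1/(f_0r)]\subset[\xi/2,3\xi/4]$$
contains $2N$ disjoint $(2r/f_0)$-bins. By Lemma 1(a) and Markov's inequality, at least $N$ of them are typical with probability at least $1-Cr^{-1/6}$. On this event, choose for each of $N$ typical bins $J$ a set $I_b^+$ of $r$ indices with eigenvalues in $J$, and a set $I_b^-$ of $r$ indices with eigenvalues in $-J$. We call $I_b^+\cup I_b^-$ a *reserve block*. Off this event there are no reserve blocks.

Also fix $\alpha>0$ and $w\ge1$. *Target blocks* $T_1,T_2,\dots$ are any disjoint index sets, determined by $\lambda$, such that the values $|\lambda_i|$ in each block lie in one $w$-bin inside $[\alpha,\xi-\alpha]\setminus\mathcal I_r$.

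Given $\lambda$, form a block-diagonal orthogonal matrix $O$ from the following independent parts.

- On a reserve block, take the product, in a fixed order, of the plane rotations indexed by $e\in I_b^+\times I_b^-$. Their angles $\theta_e$ are independent and uniform on $[0,2\pi)$.
- On $T_j$, take a Haar matrix $O_j\in SO(|T_j|)$.
- Elsewhere, take the identity.

Let $V$ be an independent Haar matrix. Then $VO$ is Haar and independent of $\lambda$, so we may take $K=VO\Lambda O^\top V^\top$. Write $\mathcal F=\sigma(\lambda,V)$ and $Z=(z_1,\dots,z_n)$. The matrices $X_j=O_j\Lambda_{T_j}O_j^\top$ are diagonal blocks of $V^\top KV$ and are independent given $\mathcal F$. The $t_g$ add no information once $d$ is known, so
$$G\cdot\mathrm{MSE}^\circ\ge E\sum_j\|X_j-E(X_j\mid\mathcal F,Z,d)\|_F^2 . \tag{3}$$

**Proposition 1.** *There is an event $\mathcal G\in\mathcal F$ of probability at least $1-Cr^{-1/6}-o(1)$ on which, under the conditional law given $\mathcal F$, the collection $X=(X_j)$ satisfies*
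$$\mathrm{MI}(X;Z,d)\le C_rG+C_{r,w,\alpha}\,n/G .$$
*The constant $C_r$ does not depend on $w$ or $\alpha$.*

*Proof.* Let $\tilde d$ be the projection of $d$ onto $\mathbf 1^\perp\cong\mathbb R^{G-1}$. By (2), $E\|\tilde d\|^2\le2\tau^2$. Let $\mathcal G$ be the event that the reserve blocks exist, the conclusion of Lemma 3 holds for them, and $E(\|\tilde d\|^2\mid\mathcal F)\le r$. It has the stated probability. From now on, condition on $\mathcal F$ within $\mathcal G$.

Since $(X,d)$ is a function of $O$, and $\mathbf 1^\top d=\operatorname{tr}\Lambda$ is known, the chain rule gives
$$\mathrm{MI}(X;Z,d)\le\mathrm{MI}(X;\tilde d)+\mathrm{MI}(O;Z).$$

*The sample.* Let $\ell_i$ be the left endpoint of the bin containing $|\lambda_i|$ if $i$ is in a block, and let $\ell_i=|\lambda_i|$ otherwise. Then $\operatorname{Diag}(\ell)$ commutes with $O$. Mutual information is at most the average relative entropy to any fixed law. Comparing with $N(0,V\operatorname{Diag}(\ell)^{-2}V^\top)^{\otimes n}$ gives
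$$\mathrm{MI}(O;Z)\le\frac n2\sum_i\Big(\frac{\ell_i^2}{\lambda_i^2}-1-\log\frac{\ell_i^2}{\lambda_i^2}\Big)\le C_{r,w,\alpha}\frac nG .$$

*The diagonal.* Take $\mathcal S$ from Lemma 3, and let $\theta'$ collect the angles outside $\mathcal S$. Then $\mathrm{MI}(X;\tilde d)\le\mathsf h(\tilde d)-\mathsf h(\tilde d\mid X,\theta')$. The Gaussian entropy bound gives
$$\mathsf h(\tilde d)\le\frac{G-1}2\log\frac{2\pi er}{G-1}.$$
It remains to prove that
$$\mathsf h(\tilde d\mid X,\theta')\ge-\frac{G-1}2\log G-C_rG. \tag{4}$$

The vector $\tilde d$ is a sum of contributions from separate blocks. The contribution of a reserve block has degree at most two in each pair $(\cos\theta_e,\sin\theta_e)$. Thus the Jacobian
$$\Phi(\theta)=\det(\partial\tilde d/\partial\theta_e)_{e\in\mathcal S}$$
does not depend on $X$. Each angle enters at most $r^2$ columns, so $\Phi$ is a trigonometric polynomial of degree at most $2r^2$ in each angle. At $\theta=0$, column $e=(i,j)$ equals $\pm2(\lambda_i-\lambda_j)\omega_e$, with $\lambda_i-\lambda_j\ge\xi$. Lemma 3 gives $|\Phi(0)|\ge(c/\sqrt G)^{G-1}$.

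A trigonometric polynomial $\phi$ of degree at most $D$ in one uniform angle satisfies Mahler's inequality
$$E\log|\phi|\ge\log|\phi(0)|-2D\log2 .$$
To see this, factor $e^{\mathrm iD\theta}\phi(\theta)$ and use $E\log|e^{\mathrm i\theta}-a|=\log\max(1,|a|)\ge\log(|1-a|/2)$. Applying the inequality successively to all $Nr^2\le2C_1G$ angles yields
$$E\log|\Phi|\ge-\frac{G-1}2\log G-C_rG. \tag{5}$$

In particular $\Phi\ne0$ almost surely, so $\tilde d$ has a conditional density $\varphi$ given $(X,\theta')$. Fix $(X,\theta')$ and a value of $\tilde d$. Its preimages with $\Phi\ne0$ are nonsingular solutions of $2(G-1)$ polynomial equations in $(\cos\theta_e,\sin\theta_e)_{e\in\mathcal S}$. Half of these equations define circles, and the others have degree at most $2r^2$. By Bézout's theorem there are at most $(4r^2)^{G-1}$ such preimages. The area formula now gives
$$E\{\varphi(\tilde d)\,|\Phi|\mid X,\theta'\}\le(4r^2/2\pi)^{G-1}.$$
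By Jensen's inequality, $-E\log\varphi(\tilde d)\ge E\log|\Phi|-(G-1)\log(4r^2)$. Together with (5), this proves (4). ∎

### D.2 Proof of Theorem 1

*Part 1.* We may assume $\tau>1/2$. Fix $\alpha<\xi/4$, then a large $r$, then a large $w$. Tile $[\alpha,\xi-\alpha]\setminus\mathcal I_r$ by $w$-bins $J_j$ with left endpoints $x_j$, leaving length $O(w/G)$ uncovered. For each typical bin take $T_j=\{i:|\lambda_i|\in J_j\}$, and put $k_j^\pm=\mathcal N(\pm J_j)$. For large $w$ we have $k_j^\pm\ge c_\alpha w\ge3$.

Given $\mathcal F$, the mean of $X_j$ is the scalar matrix with the same trace. Its total variance is therefore
$$s_j^2=\frac{4x_j^2k_j^+k_j^-}{k_j^++k_j^-}+O_w(G^{-1})=w\,\frac{4x_j^2f(x_j)f(-x_j)}{f(x_j)+f(-x_j)}+O(w^{5/6}).$$
Summing over bins and using Lemma 1(a), we get
$$\liminf G^{-1}E\sum_js_j^2\ge\Delta(\tau)-C(\alpha+r^{-1}+w^{-1/6}).$$
Also $\sum_js_j^2\le\xi^2G$ always.

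For a fixed matrix $A_j$, the map $O_j\mapsto\langle A_j,X_j\rangle$ is $2\xi\|A_j\|_F$-Lipschitz. By (P4) and independence, given $\mathcal F$,
$$\log E\exp\langle A,X-EX\rangle\le C_\alpha\|A\|_F^2/w .$$
We now use the transport argument of Bobkov and Götze (1999). By the variational formula for relative entropy, any other law $\nu$ for $X$ satisfies
$$\langle A,E_\nu X-EX\rangle\le\mathrm{KL}(\nu\,\|\,P_X)+C_\alpha\|A\|_F^2/w .$$
Optimize over $A$, take $\nu$ to be the posterior law given $(Z,d)$, and average. Still given $\mathcal F$,
$$E\|E(X\mid Z,d)-EX\|_F^2\le4C_\alpha\,\mathrm{MI}(X;Z,d)/w .$$

The posterior risk is the total variance minus the left side. By (3), Proposition 1 and $n/G^2\to0$,
$$\liminf\mathrm{MSE}^\circ\ge\Delta(\tau)-C(\alpha+r^{-1/6}+w^{-1/6})-4C_\alpha C_r/w .$$
Let $w\to\infty$, then $r\to\infty$, then $\alpha\to0$.

*Part 2.* The matrix $KSK$ is the sample covariance matrix of $m$ standard normal vectors. Since $m/G\to\infty$, we have $\|KSK-I\|=o_P(1)$, and hence $\|S^{-1}-K^2\|=o_P(1)$. The function $\psi$ is continuous and bounded. Uniform polynomial approximation of $\psi(\sqrt x)$ on $[0,B^2+1]$ gives $\|\widetilde K-\psi(|K|)\|=o_P(1)$. By (P1) and uniform integrability, the risk converges to $\int\{x-\psi(|x|)\}^2f(x)\,dx$. Combining the contributions of $x$ and $-x$ gives $\Delta(\tau)$. ∎

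### D.3 Proof of Theorem 2

In this proof, constants may also depend on the auxiliary quantities once these are fixed.

*Part 1.* Use the bins of D.2 with $\alpha=\xi/8$. This time, form each target block from just one positive and one negative eigenvalue of a typical bin. Fix $r$ and $w$ so large that, with probability at least $1/2$, $\mathcal G$ holds and there are at least $cG$ target blocks. Condition on $\mathcal F$ within this event.

By independence, Proposition 1 and $n=O(G^2)$,
$$\sum_j\mathrm{MI}(X_j;Z,d)\le\mathrm{MI}(X;Z,d)\le CG .$$
So at least half of the blocks have information at most a constant $C'$.

Each $X_j$ is uniform on a circle of radius at least $\alpha$ in Frobenius norm. A ball of radius $\epsilon$ thus has prior probability at most $\epsilon/\alpha$. By Fano's inequality, for these blocks any estimator is within $\epsilon$ of $X_j$ with probability at most $(C'+\log2)/\log(\alpha/\epsilon)$. This is below $1/2$ for a small fixed $\epsilon$. Now (3) gives $\liminf\mathrm{MSE}^\circ>0$.

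*Part 2.* Reveal $\mathfrak B$, $U$ and $(|\lambda_i|)_i$. These determine $K^2$, so only $t=(t_g)$ remains informative. We find many pairs of signs that can be flipped with bounded changes in both the prior and the likelihood.

*Step 1: most indices are regular.* For $M\ge1$, call $i$ *regular* if
$$\sum_{k\ne i}(\lambda_i-\lambda_k)^{-2}\le M^2G^2,\qquad\Big|\sum_{k\ne i}(\lambda_i-\lambda_k)^{-1}\Big|\le MG .$$
Let $F(z)=\sum_k(\lambda_k-z)^{-1}$ and $\eta=\delta/G$, with $\delta\in(0,1)$ fixed. If $\lambda_i$ is at least $\eta$ from all other eigenvalues, the two quantities above are at most $2|F(\lambda_i+\mathrm i\eta)|/\eta$ and $2|F(\lambda_i+\mathrm i\eta)|$. This follows from
$$\frac1{x^2}\le\frac2{x^2+\eta^2},\qquad\Big|\frac1x-\frac x{x^2+\eta^2}\Big|\le\frac\eta{x^2+\eta^2}\qquad(|x|\ge\eta).$$
By Lemma 2, at most $C\delta G$ of these separated eigenvalues in $[-B,B]$ have $|F(\lambda_i+\mathrm i\eta)|>G\delta^{-4}$. With Lemma 1(b), the expected number of irregular eigenvalues in $[-B,B]$ is at most $C\delta G$ whenever $M\ge2\delta^{-4}$.

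*Step 2: many regular pairs are nearly opposite.* Apply Lemma 1(a) to the $w$-bins in $[\xi/4,\xi/2]$, with $w$ large and fixed. With probability at least $3/4$, there are $cG$ disjoint pairs with $\lambda_i\in[\xi/4,\xi/2]$ and $|\lambda_i+\lambda_j|\le w/G$. Fix $M$ so large that, with probability at least $1/2$, in addition half of these pairs are regular and $|\bar\lambda-1|\le M/G$.

Regularity depends only on $\lambda^0$. Thus, with probability at least $1/2$, $\lambda^0$ has $cG/2$ regular pairs with $\lambda_i^0\in[\xi/5,3\xi/5]$ and $|\lambda_i^0+\lambda_j^0|\le(w+2M)/G$. Put $h=1/(4MG)$ and
$$A_{ij}=\{\lambda:\ i,j\text{ regular},\ \lambda_i\in[\xi/6,\xi],\ |\lambda_i+\lambda_j|\le h\}.$$
Given $\lambda^0$, the independent normal variable $G(\bar\lambda-1)$ puts $\lambda$ in $A_{ij}$ with probability bounded below, for each such pair. Hence
$$\sum_{i\ne j}P(A_{ij})\ge cG. \tag{6}$$

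*Step 3: the prior permits the flip.* Let $\iota_{ij}$ change the signs of $\lambda_i$ and $\lambda_j$. Up to exchanging these coordinates, it subtracts $s=\lambda_i+\lambda_j$ from both. On $A_{ij}$,
$$\log\frac{\pi(\iota_{ij}\lambda)}{\pi(\lambda)}=-\frac{Gs}{\tau^2}+\sum_{l\in\{i,j\}}\sum_{k\ne i,j}\log\Big(1-\frac s{\lambda_l-\lambda_k}\Big)\ge-1-2hMG-2(hMG)^2\ge-2 .$$
Here we used $\log(1-x)\ge-x-x^2$ for $|x|\le1/4$. In the linear term, the two omitted summands $\pm(\lambda_i-\lambda_j)^{-1}$ cancel.

For fixed $i$, the sets $A_{ij}$ and $\iota_{ij}A_{ij}$, $j\ne i$, are all disjoint. The sign of $\lambda_i$ separates the two kinds. Within either kind, $j$ is the only index $k\neq i$ with $|\lambda_i+\lambda_k|\le h$, because regular eigenvalues are at least $4h$ from all others.

*Step 4: the data cannot reliably detect the flip.* The event $\mathcal D=\{\max_g|d_g-1|\le1/4\}$ holds whp. The columns of $U$ satisfy $E\|u_i\odot u_i\|^2=3/(G+2)$, so
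$$\mathcal U_{ij}=\{\|u_i\odot u_i\|^2+\|u_j\odot u_j\|^2\le12/G\}$$
has probability at least $1/2$. It is independent of $\lambda$.

On $A_{ij}\cap\mathcal U_{ij}\cap\mathcal D$, the flip changes $d$ to
$$d'=d-2\lambda_i\,u_i\odot u_i-2\lambda_j\,u_j\odot u_j,\qquad\|d'-d\|^2\le C/G .$$
All $a_g$ lie in $[1/2,3/2]$ before and after the flip. By (1) and Condition 3, the relative entropy between the two laws of $t$ is at most
$$Cn\sum_g\frac{(d_g-d_g')^2}{L_g-1}\le\frac{Cn}R=O(1).$$

For any estimator, put $\widehat\lambda_i=u_i^\top\widehat Ku_i$. The two error probabilities of a test sum to at least $e^{-\mathrm{KL}}/2$. Hence the mean squared errors of $\widehat\lambda_i$ at $(\lambda,U)$ and at $(\iota_{ij}\lambda,U)$ sum to at least a positive constant. Integrating and using Step 3,
$$E(\widehat\lambda_i-\lambda_i)^2\ge c\sum_{j\ne i}P(A_{ij}\cap\mathcal U_{ij}\cap\mathcal D)\ge c\Big\{\frac12\sum_{j\ne i}P(A_{ij})-P(\mathcal D^c)\Big\}.$$
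Since $\|\widehat K-K\|_F^2\ge\sum_i(\widehat\lambda_i-\lambda_i)^2$, the claim follows from (6). ∎

### D.4 Proof of Theorem 3

Write $S=UYY^\top U^\top$, where $Y=m^{-1/2}\Lambda^{-1}\Xi$ and $\Xi$ is a $G\times m$ standard normal matrix independent of $(U,\lambda)$. Diagonalize $YY^\top=O\operatorname{Diag}(\mu)O^\top$, with $O$ now a function of $Y$. The estimator does not depend on the signs or order of the eigenvectors, so we may take $\widehat U=UO$. Then $\widehat U$ is Haar and independent of
$$D=\widehat U^\top K\widehat U=O^\top\Lambda O .$$
Put $b=\operatorname{diag}(D)$ and $D_0=D-\operatorname{Diag}(b)$.

*Step 1: $\|D_0\|_F^2=o_P(G)$.* Let $\delta=(G^2/m)^{1/4}\to0$, $\eta=\delta/G$, $\sigma_i=\lambda_i^{-2}$ and $\zeta_i=\sigma_i+\mathrm i\eta$. Fix $\alpha>0$, and let $\mathcal J$ consist of the $i$ with $\alpha\le|\lambda_i|\le B$ and $|\sigma_i-\sigma_j|>2\eta$ for all $j\ne i$. By (P1) and Lemma 1(c), $G-|\mathcal J|\le C\alpha G+o_P(G)$.

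Let $Y_{(i)}$ be $Y$ without its $i$th row $Y_i^\top$. Put $F(z)=\operatorname{tr}(YY^\top-z)^{-1}$, and define $F_i$ in the same way from $Y_{(i)}$. Interlacing gives $|F_i(\zeta_i)-F(\zeta_i)|\le\pi/\eta$. By Lemma 2, all but $C_\alpha\delta^{1/4}G$ indices in $\mathcal J$ therefore satisfy
$$|F_i(\zeta_i)|\le5G\delta^{-5/2}. \tag{7}$$

With $\Psi_i=(Y_{(i)}^\top Y_{(i)}-\zeta_i)^{-1}$, the Schur complement formula reads
$$1\big/[(YY^\top-\zeta_i)^{-1}]_{ii}=-\zeta_i-\zeta_iY_i^\top\Psi_iY_i. \tag{8}$$
We also have
$$\operatorname{tr}\Psi_i=F_i(\zeta_i)-\frac{m-G+1}{\zeta_i},\qquad\|\Psi_i\|_F^2=\frac{\operatorname{Im}F_i(\zeta_i)}\eta+\frac{m-G+1}{|\zeta_i|^2}.$$

Condition on $\lambda$ and $Y_{(i)}$, with $i\in\mathcal J$ and (7) satisfied. Then $Y_i\sim N(0,\sigma_iI/m)$. Since $G/m=\delta^3\eta$ and $|F_i(\zeta_i)|/m\le5\delta^{1/2}\eta$, the right side of (8) has mean $-\mathrm i\eta+O_\alpha(\delta^{1/2}\eta)$. Since $\|\Psi_i\|_F^2\le Cm$, its standard deviation is $O_\alpha(m^{-1/2})=O_\alpha(\delta\eta)$. By Chebyshev's inequality, all but $o_P(G)$ indices $i\in\mathcal J$ satisfy
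$$\sum_kO_{ik}^2\,\frac{\eta^2}{(\mu_k-\sigma_i)^2+\eta^2}=\eta\operatorname{Im}[(YY^\top-\zeta_i)^{-1}]_{ii}=1-O_\alpha(\delta^{1/2}).$$
For these $i$, the terms with $|\mu_k-\sigma_i|>\eta$ have total weight $\sum O_{ik}^2=O_\alpha(\delta^{1/2})$.

Set $\beta_k=\lambda_i$ if $|\mu_k-\sigma_i|\le\eta$ for some $i\in\mathcal J$, which is then unique. Set $\beta_k=0$ otherwise. When $\|K\|\le B$,
$$\|D_0\|_F^2\le\|D-\operatorname{Diag}(\beta)\|_F^2=\sum_{i,k}O_{ik}^2(\lambda_i-\beta_k)^2\le C\alpha G+o_P(G).$$
Since $\alpha$ is arbitrary, Step 1 follows.

*Step 2: $\|\widehat d-Hb\|=o_P(1)$.* We have $d=Hb+\operatorname{diag}(\widehat UD_0\widehat U^\top)$. The rows of $\widehat U$ are uniform unit vectors independent of the traceless matrix $D_0$, so
$$E(\|d-Hb\|^2\mid D)=\frac{2\|D_0\|_F^2}{G+2}=o_P(1).$$
Whp all $a_g$ lie in $[1/2,3/2]$. In that case the inverse moments of the chi-squared law give $E\{(\widehat a_g-a_g)^2\mid K\}\le C/\{m(L_g-1)\}$. Hence
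$$E(\|\widehat d-d\|^2\mid K)\le CR/m\to0 .$$
This is the only use of $n/R\to\infty$.

*Step 3: the ridge error.* With $N_\kappa$ as in Lemma 4,
$$\widehat b-b=-N_\kappa b+(H^\top H+\kappa G^{-1}I)^{-1}H^\top(\widehat d-Hb).$$
The last term has norm at most $(G/\kappa)^{1/2}\|\widehat d-Hb\|=o_P(\sqrt G)$. Since $0\preceq N_\kappa\preceq I$ and $b$ is independent of $H$, Lemma 4 gives
$$E\|N_\kappa b\|^2\le\|EN_\kappa\|\,E\|K\|_F^2\le\{C\kappa^{1/8}+o(1)\}G .$$
When $\|K\|\le B$, truncation does not increase the error of $\widehat b$. Therefore, whp,
$$G^{-1}\|\widehat K_\kappa-K\|_F^2\le G^{-1}\big(\|\widehat b-b\|^2+\|D_0\|_F^2\big)\le2G^{-1}\|N_\kappa b\|^2+o_P(1).$$
The left side is always at most $(B+\|K\|)^2$, which is uniformly integrable. Taking expectations completes the proof. ∎
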